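\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem*{theorem-nonumber}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title{Finite adaptability over a fixed uncertainty polytope: hardness and tight bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Finite adaptability restricts the recourse of a two-stage robust optimization problem to $k$ plans. For continuous variables and right-hand side uncertainty, Kedad-Sidhoum, Medvedev, and Meunier showed that one linear program solves it when the uncertainty set is a segment, and that boundedly many do when the uncertainty set is a fixed polytope and $k\le3$. We determine what happens in this setting when $k$ grows. On every fixed rational polytope of dimension $d\ge2$, for instance a triangle, the problem is strongly NP-hard, already with two recourse variables. Under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(k^d\log k)}$ times a polynomial. Unconditionally, describing its feasible first-stage decisions can require $2^{\Omega(k^d\log k)}$ linear programs, or $\Omega(k^d\log k)$ integer variables in a single program. We give formulations matching these bounds, with implied constants that depend on the polytope. The lower bounds rest on a family of $dn$ polyhedra whose covering of $\R^d$ encodes about $n^{d-1}/2$ independent permutations of $n$ elements.
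\end{abstract}

\maketitle

\section{Introduction}

Finite adaptability, due to Bertsimas and Caramanis~\cite{BC}, replaces the recourse of a two-stage robust optimization problem by a list of $k$ decisions prepared in advance. When only the right-hand side is uncertain, it leads to the problem
\begin{equation}\label{adapt}\tag{Adapt$_k(\Omega)$}
\begin{array}{rll}
\displaystyle\min_{\substack{\Omega_1,\dots,\Omega_k\\ \x,\y_1,\dots,\y_k}} & \displaystyle \boldsymbol{c}^\top\x+\max_{i\in[k]}\boldsymbol{d}^\top\y_i\\[3ex]
\text{s.t.} & A\x+B\y_i\le\bb(\omega) & \forall i\in[k]\;\;\forall\omega\in\Omega_i\,,
\end{array}
\end{equation}
where the sets $\Omega_i$ must cover the uncertainty set $\Omega$. In the whole paper, $\Omega$ is a rational polytope, $A$ and $B$ are deterministic, $\bb$ is affine, the data are rational, and all variables are continuous. The integer $k$ is part of the input and is written in unary. The entries of $\x$ are the \emph{here-and-now} variables. Each $\y_i$ is a \emph{plan}, and the number of \emph{wait-and-see} variables is the number of entries of one plan. The \emph{region} of $\y_i$ is the polytope $\{\omega\in\Omega\colon A\x+B\y_i\le\bb(\omega)\}$. A decision $\x$ is \emph{feasible} if there are $k$ plans whose regions cover $\Omega$.

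The problem is NP-hard for $k=2$ when $\Omega$ belongs to the input~\cite{BC}. Other hardness results, reformulations, and algorithms for finite adaptability are due to Hanasusanto, Kuhn, and Wiesemann~\cite{HKW} and to Subramanyam, Gounaris, and Wiesemann~\cite{SGW}. Poss, Kurtz, Goerigk, and Henke~\cite{PKGH} compare its complexity with that of other robust models. Cardinal, Goaoc, and Wajsbrot~\cite{CGW} give a polynomial algorithm when $k$, the dimension of $\Omega$, and the number of variables are all fixed.

Our starting point is the work of Kedad-Sidhoum, Medvedev, and Meunier~\cite{KMM}. They solve \eqref{adapt} by a single linear program, for every $k$, when $\Omega$ is a segment. For an arbitrary polytope, with vertex set $V(\Omega)$ and edge set $E(\Omega)$, they solve it by $3^{|V(\Omega)|}$ linear programs when $k=2$ and by $7^{|V(\Omega)|+|E(\Omega)|}$ when $k=3$. They also turn these families into single mixed integer programs, and they conjecture an extension to all $k$. How fast must such families grow with $k$? We know of no earlier lower bound for a fixed polytope in this setting, nor of anything ruling out a single linear program for a triangle.

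We show that the segment is the only exception, and we find the order of growth for every other polytope. All implied constants below may depend on $\Omega$. The Exponential Time Hypothesis (ETH)~\cite{IP} implies that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$.

\begin{theorem}\label{thm:hard}
Fix a polytope $\Omega$ of dimension $d\ge2$. Deciding whether \eqref{adapt} is feasible is strongly NP-complete. It remains so with two wait-and-see variables, and also with three wait-and-see variables and no here-and-now variable. Under ETH, it cannot be decided in time $2^{o(k^d\log k)}L^{O(1)}$ on inputs of size $L$, even with two wait-and-see variables.
\end{theorem}

In particular, the assumption that $k$ is fixed cannot be dropped from the result of~\cite{CGW} unless P${}={}$NP, even for right-hand side uncertainty on a triangle.

The next bound needs no complexity assumption. Call a family of linear programs, or a mixed integer linear program, \emph{exact} for an instance if the values taken by $\x$ on its feasible solutions are precisely the feasible here-and-now decisions. We put no limit on the size of the programs, on their auxiliary variables, or on the range of their integer variables. The formulations of~\cite{KMM} for $k=2$ and $k=3$ are exact.

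\begin{theorem}\label{thm:size}
Fix a polytope $\Omega$ of dimension $d\ge2$. There is $\gamma>0$ such that, for every large enough $k$, some instance of \eqref{adapt} of size $k^{O(1)}$ with two wait-and-see variables has the following properties. Every exact family of linear programs has at least $2^{\gamma k^d\log k}$ members, and every exact mixed integer linear program has at least $\gamma k^d\log k$ integer variables.
\end{theorem}

These bounds are tight, including the logarithm.

\begin{theorem}\label{thm:upper}
Fix a polytope $\Omega$ of dimension $d\ge2$, and let $k\ge2$. Then \eqref{adapt} can be solved in time $2^{O(k^d\log k)}L^{O(1)}$, by an exact family of $2^{O(k^d\log k)}$ linear programs of polynomial size. It can also be solved by one exact mixed integer linear program of polynomial size with $O(k^d\log k)$ binary variables.
\end{theorem}

Theorem~\ref{thm:upper} provides an extension to all $k$ of the kind conjectured in~\cite{KMM}. It is a short consequence of the nerve theorem, and its role here is to show that the lower bounds, which are our main contribution, cannot be improved.

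The lower bounds have two ingredients. A convex combination of two plans is again a plan, so one cannot simply prescribe a list of regions. We show that the need to cover one edge of $\Omega$ is enough to exclude all such combinations. We then build $O(k)$ polyhedra that leave in the order of $k^{d-1}$ segments in convex position, each of which can be covered by intervals in any order. This second construction folds a parabola, as Yarotsky does~\cite{Ya}, in the spirit of the reflections of Ben-Tal and Nemirovski~\cite{BN}. Permutations are a known source of logarithmic factors under ETH; see Lokshtanov, Marx, and Saurabh~\cite{LMS}. The exponent $k^d\log k$ also occurs in the count, by Bukh and Jeffs~\cite{BJ}, of the intersection patterns of $k$ convex sets in $\R^d$. That count gives no lower bound here, since a single linear program may account for many patterns.

Finally, the number two of wait-and-see variables is also best possible.

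\begin{proposition}\label{prop:one}
With one wait-and-see variable, \eqref{adapt} can be solved by $k^{|V(\Omega)|}$ linear programs of size polynomial in $L$ and $|V(\Omega)|$.
\end{proposition}

Together with~\cite[Proposition~1.3]{KMM}, this gives a dichotomy. Fix $\Omega$ and the number of wait-and-see variables, and let the number of here-and-now variables be arbitrary. The problem is polynomial if the dimension of $\Omega$ or the number of wait-and-see variables is at most one, and it is strongly NP-hard otherwise. We leave open the case of two wait-and-see variables and no here-and-now variable.

\section{Hard cases}

Section~\ref{sec:geom} contains two covering constructions that do not involve optimization. Section~\ref{sec:red} turns them into instances of \eqref{adapt} and proves Theorems~\ref{thm:hard} and~\ref{thm:size}. The dimension $d\ge2$ is fixed throughout.

\subsection{Geometric preliminaries}\label{sec:geom}

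\subsubsection{Covering a segment with $k$ intervals}

For $k\ge3$, consider the polygon
\[
Y_k:=\conv\{(j,j^2)\colon j=0,\dots,k-1\}\,.
\]
It has $k$ vertices and is described by $k$ inequalities with integer coefficients of size $O(k^2)$. With a point $(\mu,\nu)\in Y_k$, associate the interval
\[
K_k(\mu,\nu):=\Bigl[\frac{\nu}{k^2},\frac{\nu+2\mu+1}{k^2}\Bigr]\subseteq[0,1]\,.
\]
The vertex $(j,j^2)$ gives the interval $[j^2/k^2,(j+1)^2/k^2]$.

\begin{lemma}\label{lem:force}
The intervals associated with a list of at most $k$ points of $Y_k$ cover $[0,1]$ if and only if the list consists of the $k$ vertices of $Y_k$.
\end{lemma}

\begin{proof}
The intervals of the vertices cover $[0,1]$. For the converse, strict convexity of the square gives $0\le\mu\le\sqrt\nu$ on $Y_k$, with $\mu=\sqrt\nu$ only at the vertices. Hence
\[
\sqrt{\nu+2\mu+1}-\sqrt\nu\le1\,,
\]
with equality only at the vertices. The map $s\mapsto k\sqrt s$ thus sends a cover of $[0,1]$ to a cover of $[0,k]$ by at most $k$ intervals of length at most $1$. There must be $k$ of them, distinct and of length exactly $1$. So they come from $k$ distinct vertices.
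\end{proof}

\subsubsection{Covering the space with $dn$ polyhedra}\label{sec:gadget}

We start with the idea in the plane.

\begin{example}
The complement of the interior of a convex $n$-gon is a union of $n$ half-planes. Select every other side of the polygon. A convex subset of the polygon can meet the selected sides in arbitrary intervals, chosen independently of each other. Therefore $n$ convex sets can cover each selected side in an order of its own. In this way, $2n$ sets store about $n/2$ permutations of $n$ elements.
\end{example}

In dimension $d$, we need about $n^{d-1}$ such sides while still using $O(n)$ sets. Let $n\ge3$ and $N:=n^{d-1}$. For $p=0,\dots,d-1$, divide $[0,N]$ into $n^p$ intervals of length $h_p:=n^{d-1-p}$, called the intervals of \emph{level} $p$. The \emph{chord} of an interval $I=[\alpha,\beta]$ is the affine function
\[
\chi_I(s):=(\alpha+\beta)s-\alpha\beta=s^2+(s-\alpha)(\beta-s)\,.
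\]
Let $\varphi_p$ be the maximum of the chords of the intervals of level $p$. It coincides with $\chi_I$ on each such interval $I$, where the first and the last interval are understood as extended to half-lines. Its slope increases by $2h_p$ at each point where two intervals of level $p$ meet. For $\z=(z_0,\dots,z_{d-1})\in\R^d$ and $p\in[d-1]$, put
\[
\delta_p(\z):=z_p-\varphi_p(z_0)\,.
\]

For $p\le d-2$, each interval $J$ of level $p$ contains $n$ intervals of level $p+1$, which we name $J_1,\dots,J_n$. We number them from left to right in the first interval of level $p$, from right to left in the second, and so on alternately. For $i\in[n]$, define the polyhedra
\begin{align*}
P_{1,i}&:=\{\z\colon z_1\le\chi_{J_i}(z_0)\}\,,\quad\text{where }J=[0,N]\,,\\
P_{p+1,i}&:=\{\z\colon z_{p+1}-2z_p\le\chi_{J_i}(z_0)-2\chi_J(z_0)\text{ for all $J$ of level $p$}\}\quad(p\in[d-2])\,.
\end{align*}

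\begin{lemma}\label{lem:fold}
The points lying in none of the polyhedra $P_{p,i}$ form the set
\[
U:=\{\z\colon\delta_1(\z)>0\text{ and }\delta_{p+1}(\z)>2\delta_p(\z)\text{ for all }p\in[d-2]\}\,.
\]
\end{lemma}

\begin{proof}
The union of the $P_{1,i}$ is $\{\delta_1\le0\}$. Let $p\in[d-2]$, and let $g_i$ be the function equal to $\chi_{J_i}$ on each interval $J$ of level $p$, the two extreme intervals being again extended to half-lines.

Suppose that two intervals $J$ and $J'$ of level $p$ meet at $s$. By the alternating numbering, $J_i=[s-\beta,s-\alpha]$ and $J'_i=[s+\alpha,s+\beta]$ for some $0\le\alpha<\beta\le h_p$. Both chords take the value $s^2-\alpha\beta$ at $s$, and their slopes differ by $2(\alpha+\beta)\le4h_p$. Hence $g_i$ is well defined and continuous, and $g_i-2\varphi_p$ is concave. This last function is then the minimum of its affine pieces $\chi_{J_i}-2\chi_J$, so that
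\[
P_{p+1,i}=\{\z\colon z_{p+1}-2z_p\le g_i(z_0)-2\varphi_p(z_0)\}\,.
\]
Since $\max_ig_i=\varphi_{p+1}$, the union of these sets over $i$ is $\{\delta_{p+1}\le2\delta_p\}$.
\end{proof}

Let $m:=\lfloor(N-1)/2\rfloor$. For $e\in[m]$, the interval $I_e:=[2e-1,2e]$ is of level $d-1$, and so are the two unit intervals adjacent to it. Define the affine function
\[
F_e(\z):=z_{d-1}-\chi_{I_e}(z_0)\,.
\]
Given numbers $\ell_{ie},r_{ie}\in[0,1]$ for $i\in[n]$ and $e\in[m]$, we add $n$ more polyhedra:
\[
S_i:=\{\z\colon\ell_{ie}-2F_e(\z)\le z_0-(2e-1)\le r_{ie}+2F_e(\z)\text{ for all }e\in[m]\}\,.
\]
Put $\Gamma:=4N^2$.

\begin{lemma}\label{lem:gadget}
If, for every $e\in[m]$, the intervals $[\ell_{ie},r_{ie}]$, $i\in[n]$, cover $[0,1]$, then the $dn$ polyhedra $P_{p,i}$ and $S_i$ cover $\R^d$. Otherwise, they miss a point $\z$ with $\|\z\|_\infty\le\Gamma$.
\end{lemma}

\begin{proof}
Assume first that the intervals cover $[0,1]$ for every $e$. By Lemma~\ref{lem:fold}, it suffices to cover a point $\z\in U$. We have $\delta_{d-1}(\z)>0$, and the slope of $\varphi_{d-1}$ increases by $2$ at both ends of each $I_e$. Therefore
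\begin{equation}\label{eq:dist}
F_e(\z)\ge\varphi_{d-1}(z_0)-\chi_{I_e}(z_0)\ge2\dist(z_0,I_e)\qquad\text{for all }e\in[m]\,.
\end{equation}
Let $s$ be a point of $I_1\cup\dots\cup I_m$ nearest to $z_0$, say $s\in I_e$. Choose $i$ with $s-(2e-1)\in[\ell_{ie},r_{ie}]$. By~\eqref{eq:dist}, the point $\z$ satisfies the two inequalities of $S_i$ with index $e$.

For $e'\ne e$, the distance $\eta:=\dist(z_0,I_{e'})$ is at least $1/2$, because $I_e$ and $I_{e'}$ are at distance at least $1$. Then $2F_{e'}(\z)\ge4\eta\ge1+\eta$, while $z_0-(2e'-1)\in[-\eta,1+\eta]$. The inequalities with index $e'$ thus hold as well, and $\z\in S_i$.

Assume now that, for some $e$, a number $s\in[0,1]$ lies in no interval $[\ell_{ie},r_{ie}]$. For $\varepsilon>0$, set $z_0:=2e-1+s$ and $z_p:=\varphi_p(z_0)+3^p\varepsilon$ for $p\in[d-1]$. Then $\z\in U$ and $F_e(\z)=3^{d-1}\varepsilon$. For small $\varepsilon$, this point lies in no $S_i$. It also satisfies $\|\z\|_\infty\le\Gamma$, since $0\le\varphi_p\le N^2$ on $[0,N]$.
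\end{proof}

We record two properties of the inequalities that define these polyhedra. Write one of them as $\ba^\top\z\le a^*$, without rescaling it. The chords have slopes in $[0,2N]$ and constant terms in $[-N^2,0]$, so
\begin{equation}\label{eq:coef}
\|\ba\|_1\le\Gamma\qquad\text{and}\qquad|a^*|\le\Gamma\,.
\end{equation}
Moreover, with $\bw:=(0,1,\dots,1)$,
\begin{equation}\label{eq:dir}
\ba^\top\bw=1\ \text{ for the }P_{1,i}\,,\qquad\ba^\top\bw\le-1\ \text{ for all the other polyhedra.}
\end{equation}

\subsection{Reductions}\label{sec:red}

\subsubsection{Prescribing the regions}

The following proposition realizes the construction above inside any polytope.

\begin{proposition}\label{prop:sim}
Fix a polytope $\Omega$ of dimension $d\ge2$. Let $n\ge3$, $k\ge6dn$, and $m=\lfloor(n^{d-1}-1)/2\rfloor$. Let $X$ be a polytope given by inequalities. For $i\in[n]$ and $e\in[m]$, let $\ell_{ie}$ and $r_{ie}$ be affine functions mapping $X\times[0,1]$ into $[0,1]$.

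One can build in polynomial time an instance of \eqref{adapt} with three wait-and-see variables such that $\x$ is feasible if and only if $\x\in X$ and there are $\theta_1,\dots,\theta_n\in[0,1]$ with
\begin{equation}\label{eq:cover}
\bigcup_{i\in[n]}\bigl[\ell_{ie}(\x,\theta_i),r_{ie}(\x,\theta_i)\bigr]=[0,1]\qquad\text{for all }e\in[m]\,.
\end{equation}
If the functions do not depend on their last argument, two wait-and-see variables suffice.
\end{proposition}

\begin{proof}
\emph{Coordinates.} After a rational affine change of coordinates, $\Omega$ is full-dimensional in $\R^d$, its points are written $\omega=(\tau,\xi)\in\R\times\R^{d-1}$, and $[0,1]\times\{0\}$ is one of its edges. The hyperplane $\tau=1/2$ has vertices of $\Omega$ on both sides, so it contains a rational interior point $o=(1/2,\xi^\circ)$. Let $\kappa$ be an integer with $\|\omega\|_\infty\le\kappa$ on $\Omega$.

Take a rational affine function $f$ that is nonnegative on $\Omega$ and whose zeros in $\Omega$ are the points of this edge. Scale it so that $f(o)>\kappa+1$ and $f\ge\kappa$ at every vertex outside the edge. Checking the vertices gives
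\begin{equation}\label{eq:f}
-f(\omega)\le\tau\le1+f(\omega)\qquad\text{on }\Omega\,.
\end{equation}
Choose a rational $\rho>0$ such that the cube $D:=o+[-\rho,\rho]^d$ lies in $\Omega\cap\{f>\kappa+1\}$. All these choices depend only on $\Omega$.

\emph{Placing the polyhedra.} With $\Lambda:=\lceil2\Gamma/\rho\rceil$ and $\Lambda':=6\Gamma(2\kappa\Lambda+1)$, define the affine bijection
\[
\Phi(\tau,\xi):=\Lambda\,(\xi-\xi^\circ,0)+\Lambda'\,(\tau-\tfrac12)\,\bw\,.
\]
It has the following properties.
\begin{enumerate}
\item[(i)] The set $\Phi(D)$ contains every $\z$ with $\|\z\|_\infty\le\Gamma$.
\item[(ii)] Let $\omega\in\Omega$. If $\tau\le1/3$, then $\Phi(\omega)$ lies in every $P_{1,i}$. If $\tau\ge2/3$, then it lies in all the other polyhedra of Section~\ref{sec:gadget}.
\end{enumerate}
For (i), the preimage of $\z$ satisfies $|\tau-1/2|\le\Gamma/\Lambda'\le\rho$ and $\|\xi-\xi^\circ\|_\infty\le2\Gamma/\Lambda\le\rho$. For (ii), in both cases \eqref{eq:coef} and \eqref{eq:dir} give
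\[
\ba^\top\Phi(\omega)\le2\kappa\Lambda\Gamma-\Lambda'/6=-\Gamma\le a^*\,.
\]

We now define polyhedra $Q_0,\dots,Q_{k-1}$. The first $n$ are the sets $\Phi^{-1}(P_{1,i})$. The last $(d-1)n$ are the preimages under $\Phi$ of the other polyhedra, where $S_i$ is built from the numbers $\ell_{ie}(\x,\theta)$ and $r_{ie}(\x,\theta)$. All remaining $Q_j$ are equal to the half-space $\{f\le\kappa+1\}$. Since $k\ge6dn$, the interval $K_k(j,j^2)$ lies in $[0,1/3]$ for the first group and in $[2/3,1]$ for the last group.

Each $Q_j$ is given by inequalities $g(\omega)\le g^*(\x,\theta)$ with $g$ and $g^*$ affine. By~\eqref{eq:coef}, there is an explicit integer $M=n^{O(1)}$ that bounds all the differences $g-g^*$ on $\Omega\times X\times[0,1]$.

\emph{The instance.} A plan is a vector $\y=(\mu,\nu,\theta)$. The objective function is zero, and the constraints are
\begin{gather}
\x\in X\,,\qquad(\mu,\nu)\in Y_k\,,\qquad0\le\theta\le1\,,\label{eq:c1}\\
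\nu-k^2f(\omega)\le k^2\tau\le\nu+2\mu+1+k^2f(\omega)\,,\label{eq:c2}\\
g(\omega)\le g^*(\x,\theta)+M(\nu-2j\mu+j^2)\quad\text{for every $j$ and every inequality of $Q_j$.}\label{eq:c3}
\end{gather}
They are linear, and $\omega$ enters only their constant terms. For the plan $(j,j^2,\theta)$, the factor of $M$ in a constraint~\eqref{eq:c3} with index $j'$ equals $(j-j')^2$. When \eqref{eq:c1} holds, the region of this plan is therefore $\Omega\cap Q_j\cap W_j$, where
\[
W_j:=\{\omega\colon j^2/k^2-f(\omega)\le\tau\le(j+1)^2/k^2+f(\omega)\}\,.
\]

\emph{Necessity.} Suppose that the regions of $k$ plans cover $\Omega$. A plan with a nonempty region satisfies \eqref{eq:c1}; in particular $\x\in X$. By~\eqref{eq:c2}, its region meets the edge $[0,1]\times\{0\}$ inside $K_k(\mu,\nu)\times\{0\}$. Lemma~\ref{lem:force} then shows that the plans are of the form $(j,j^2,\theta)$, with exactly one for each $j$.

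Let $\theta_i$ be the last entry of the plan whose index corresponds to $S_i$. The half-space $\{f\le\kappa+1\}$ misses $D$, so the $dn$ polyhedra cover $\Phi(D)$. Property (i) and Lemma~\ref{lem:gadget} give~\eqref{eq:cover}.

\emph{Sufficiency.} Suppose that $\x\in X$ and that \eqref{eq:cover} holds. Take the $k$ plans $(j,j^2,\theta)$, with $\theta=\theta_i$ for the index corresponding to $S_i$ and $\theta=0$ for the other indices. Let $\omega\in\Omega$.

If $f(\omega)\ge\kappa+1$, then $\omega$ lies in every $W_j$, and it lies in some $Q_j$ by Lemma~\ref{lem:gadget}. Otherwise, choose $j$ such that $K_k(j,j^2)$ contains the point of $[0,1]$ nearest to $\tau$. Then $\omega\in W_j$ by~\eqref{eq:f}. We also have $\omega\in Q_j$: this follows from (ii) if $j$ is in the first or the last group, and from $f(\omega)<\kappa+1$ otherwise. Hence the regions cover $\Omega$.

Finally, if $\ell_{ie}$ and $r_{ie}$ do not depend on $\theta$, this variable can be deleted.
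\end{proof}

In all our applications, the coefficients of $X$, $\ell_{ie}$, and $r_{ie}$ become integers of size $k^{O(1)}$ after multiplication by $n^2$. The constraints \eqref{eq:c1}--\eqref{eq:c3} can then be written with integer coefficients of size $k^{O(1)}$.

\subsubsection{Forcing permutation matrices}

Let $X_0$ be the set of tuples $\x=(x^1,\dots,x^m)$ of nonnegative $n\times n$ matrices whose rows sum to $1$.

\begin{lemma}\label{lem:perm}
Let $\Omega,n,k,m$ be as in Proposition~\ref{prop:sim}, and let $X\subseteq X_0$ be a polytope given by inequalities. One can build in polynomial time an instance with two wait-and-see variables whose feasible here-and-now decisions are exactly the tuples of permutation matrices belonging to $X$.
\end{lemma}

\begin{proof}
Index the columns by $0,\dots,n-1$, and apply Proposition~\ref{prop:sim} with
\[
[\ell_{ie},r_{ie}]:=K_n\Bigl(\sum_jj\,x^e_{ij}\,,\ \sum_jj^2x^e_{ij}\Bigr)\,.
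\]
By Lemma~\ref{lem:force}, these $n$ intervals cover $[0,1]$ if and only if the rows of $x^e$ produce the $n$ vertices of $Y_n$. A row produces the vertex $(j,j^2)$ if and only if it is the $j$-th unit vector. So \eqref{eq:cover} says that every $x^e$ is a permutation matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Apply Lemma~\ref{lem:perm} with $n:=\lfloor k/(6d)\rfloor$ and $X:=X_0$. There are exactly $(n!)^m$ feasible here-and-now decisions, and they are all $0/1$ vectors. We have $\log_2(n!)^m\ge\gamma k^d\log k$ for some $\gamma>0$ and all large $k$.

The values of $\x$ in one linear program form a convex set. In an exact family, this set has at most one point, so the family has at least $(n!)^m$ members.

For the second statement, we use the midpoint argument of Lubin, Vielma, and Zadik~\cite{LVZ}. Consider an exact program with $q$ integer variables, and extend each feasible $\x$ to one of its solutions. If $2^q<(n!)^m$, two of these solutions have integer parts that agree modulo $2$. Their midpoint is again a solution, but its component $\x$ is not a $0/1$ vector. This is a contradiction.
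\end{proof}

To obtain the bound under ETH, we read bits from a permutation matrix by linear forms. The next lemma expresses the standard fact that paths in a butterfly network are unique.

\begin{lemma}\label{lem:bits}
Let $n=2^q$. There are $nq/2$ linear forms with $0/1$ coefficients on $n\times n$ matrices such that every vector of $\{0,1\}^{nq/2}$ is the list of their values at some permutation matrix.
\end{lemma}

\begin{proof}
Index rows and columns by $\{0,1\}^q$. For $a\in[q]$ and $u\in\{0,1\}^q$ with $u_a=0$, let $\psi_{a,u}(x)$ be the sum of the entries $x_{ij}$ such that
\[
(j_1,\dots,j_{a-1},i_a,\dots,i_q)=u\qquad\text{and}\qquad j_a=1\,.
\]
Given bits $\beta_{a,u}$, let $\pi_a$ be the permutation of $\{0,1\}^q$ that exchanges $u$ with the vector obtained by flipping its $a$-th entry, for each $u$ with $u_a=0$ and $\beta_{a,u}=1$. Let $\pi:=\pi_q\circ\dots\circ\pi_1$.

Each $\pi_a$ changes only the $a$-th entry. Hence, for $j=\pi(i)$, the vector $(j_1,\dots,j_{a-1},i_a,\dots,i_q)$ equals $\pi_{a-1}\circ\dots\circ\pi_1(i)$. It equals $u$ for exactly one $i$, and for this $i$ we have $j_a=\beta_{a,u}$. Thus $\psi_{a,u}$ takes the value $\beta_{a,u}$ at the matrix of $\pi$.
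\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Membership in NP is shown in Section~\ref{sec:lp}. For hardness, consider a 3-SAT formula with $v$ variables. We may assume that it has between $1$ and $O(v^3)$ clauses, and that no clause contains two opposite literals.

Let $n\ge4$ be the smallest power of two with $\frac12mn\log_2n\ge v$, where $m=\lfloor(n^{d-1}-1)/2\rfloor$, and let $k:=6dn$. Then $k^d\log k=O(v)$. Assign to each variable of the formula its own pair $(e,\psi)$, where $e\in[m]$ and $\psi$ is one of the forms of Lemma~\ref{lem:bits}. Represent the variable by $\psi(x^e)$ and its negation by $1-\psi(x^e)$. Let $X$ be the subset of $X_0$ on which all these literals lie in $[0,1]$ and the literals of each clause sum to at least $1$.

The forms take integer values at permutation matrices. So a tuple of permutation matrices in $X$ gives a satisfying assignment. Conversely, every satisfying assignment comes from such a tuple, by Lemma~\ref{lem:bits}. Lemma~\ref{lem:perm} now yields an instance with two wait-and-see variables that is feasible if and only if the formula is satisfiable. Its size and its integer coefficients are polynomial in $v$, which proves strong NP-hardness. An algorithm running in time $2^{o(k^d\log k)}L^{O(1)}$ would solve 3-SAT in time $2^{o(v)}$.

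It remains to treat the case without here-and-now variables. Choose $n=v^{O(1)}$ so that $n\ge\max(v,3)$ and $m$ is at least the number of clauses. Repeat clauses until there are exactly $m$, and let $k:=6dn$. Apply Proposition~\ref{prop:sim} with no variable $\x$, with $\ell_{ie}:=0$, and with
\[
r_{ie}(\theta):=\begin{cases}\theta&\text{if clause $e$ contains the $i$-th variable,}\\1-\theta&\text{if it contains its negation,}\\0&\text{otherwise.}\end{cases}
\]
Condition~\eqref{eq:cover} says that for every $e$ some $r_{ie}(\theta_i)$ equals $1$. A satisfying assignment provides such values $\theta_i\in\{0,1\}$. Conversely, given such values, declaring the $i$-th variable true exactly when $\theta_i=1$ satisfies the formula.
\end{proof}

\section{Matching upper bounds}

The programs of~\cite{KMM} certify a cover by points that belong to several regions at once. We do the same, and we show that $O(k^d)$ points suffice. Each of them is specified by $O(\log k)$ bits.

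\subsection{Geometric preliminaries}

The \emph{nerve} of a finite family of sets is the simplicial complex formed by the subfamilies that have a common point.

\begin{theorem-nonumber}[{Nerve theorem; see~\cite[Section~10]{Bj}}]
The nerve of a finite family of polytopes in $\R^d$ is homotopy equivalent to their union.
\end{theorem-nonumber}

Let $\Delta$ be a $d$-dimensional simplex in $\R^d$, and let $C_1,\dots,C_k$ be polytopes contained in $\Delta$, possibly empty. Denote the facets of $\Delta$ by $C_{k+1},\dots,C_{k+d+1}$. Put
\[
H:=[k+d+1]\,,\qquad\sigma_0:=H\setminus[k]\,,\qquad R:=\binom{k+d+1}{d}\,.
\]
A \emph{certificate} is a family $\cZ$ of at most $R$ subsets of $H$ of size $d+1$, all different from $\sigma_0$, such that every subset of $H$ of size $d$ is contained in an even number of members of $\cZ\cup\{\sigma_0\}$. This notion depends only on $k$ and $d$. The converse direction of the next lemma is the classical parity argument behind the lemmas of Sperner and Scarf.

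\begin{lemma}\label{lem:cert}
The polytopes $C_1,\dots,C_k$ cover $\Delta$ if and only if there is a certificate $\cZ$ such that $\bigcap_{h\in\sigma}C_h\ne\varnothing$ for every $\sigma\in\cZ$.
\end{lemma}

\begin{proof}
Suppose that they cover $\Delta$. The nerve of $(C_h)_{h\in H}$ is then contractible. It contains the boundary of $\sigma_0$, but not $\sigma_0$ itself. This boundary is a cycle, so it is the boundary modulo $2$ of a family $\cZ$ of $d$-dimensional faces of the nerve. Choose $\cZ$ as small as possible. The boundaries of its members are then linearly independent modulo $2$, in a space of dimension $R$. Hence $|\cZ|\le R$, and $\cZ$ is a certificate as required.

Conversely, suppose that such a certificate exists and that $C_1,\dots,C_k$ do not cover $\Delta$. Since they are closed, they miss an interior point $o$ of $\Delta$. For each $h\in H$, choose $\bu_h\in\R^d$ with $\bu_h^\top(\omega-o)>0$ for all $\omega\in C_h$, taking the outer normal when $C_h$ is one of the $d+1$ facets. Write $T_\sigma:=\conv\{\bu_h\colon h\in\sigma\}$. The origin is interior to $T_{\sigma_0}$. These properties survive small perturbations, so we may assume that the origin and the $\bu_h$ are in general position.

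A generic ray from the origin meets an odd number of facets of a $d$-dimensional simplex $T_\sigma$ if and only if $T_\sigma$ contains the origin. Sum these numbers over $\sigma\in\cZ\cup\{\sigma_0\}$. Each subset of size $d$ is counted an even number of times, so the origin lies in $T_\sigma$ for an even number of these $\sigma$. It therefore lies in $T_\sigma$ for some $\sigma\in\cZ$. But a common point $\omega$ of the $C_h$, $h\in\sigma$, satisfies $\bu_h^\top(\omega-o)>0$ for all $h\in\sigma$, a contradiction.
\end{proof}

\subsection{Algorithms}

We identify the affine hull of $\Omega$ with $\R^d$, and we fix a triangulation $\mathcal T$ of $\Omega$ with vertices in $V(\Omega)$, viewed as a set of $d$-dimensional simplices.

\subsubsection{A family of linear programs}\label{sec:lp}

Choose a certificate $\cZ_\Delta$ for each $\Delta\in\mathcal T$, and denote the facets of $\Delta$ by $C^\Delta_h$ for $h\in\sigma_0$. Consider the following program, whose constraints are imposed for all $\Delta\in\mathcal T$ and $\sigma\in\cZ_\Delta$:
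\begin{equation}\label{lp}\tag{P$_{\cZ}$}
\begin{array}{rll}
\displaystyle\min_{\x,\y_1,\dots,\y_k,\boldsymbol t}&\displaystyle\boldsymbol{c}^\top\x+\max_{i\in[k]}\boldsymbol{d}^\top\y_i\\[2ex]
\text{s.t.}&A\x+B\y_i\le\bb(t_{\Delta,\sigma})&\forall i\in\sigma\cap[k]\\
&t_{\Delta,\sigma}\in C^\Delta_h&\forall h\in\sigma\cap\sigma_0\\
&t_{\Delta,\sigma}\in\Delta\,.
\end{array}
\end{equation}
One additional variable for the maximum makes it a linear program of polynomial size.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, first part]
Apply Lemma~\ref{lem:cert} in each $\Delta\in\mathcal T$ to the intersections of the regions with $\Delta$. It shows that the regions of $\y_1,\dots,\y_k$ cover $\Omega$ if and only if $(\x,\y_1,\dots,\y_k)$ extends to a feasible solution of one of the programs \eqref{lp}. The family is thus exact, and its best value is the value of \eqref{adapt}. There are at most
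\[
(k+d+1)^{(d+1)R|\mathcal T|}=2^{O(k^d\log k)}
\]
ways to choose, for each $\Delta$, at most $R$ subsets of size $d+1$. We list them and keep those that pass the parity test.
\end{proof}

A choice of certificates has polynomial size, and \eqref{lp} can be solved in polynomial time. This also proves the membership in NP claimed in Theorem~\ref{thm:hard}.

\subsubsection{A single mixed integer linear program}

We select the members of a certificate with a logarithmic number of binary variables each, a standard device in integer programming; see Vielma and Nemhauser~\cite{VN}. Let $\Sigma$ consist of the empty set and of the subsets of $H$ of size $d+1$ other than $\sigma_0$. Give the elements $\sigma\in\Sigma$ distinct codes $\operatorname{code}(\sigma)\in\{0,1\}^q$, with $q=O(\log k)$. As in~\cite{KMM}, put $M:=2\max_{\omega\in\Omega}\|\bb(\omega)\|_\infty$.

For each $\Delta\in\mathcal T$, introduce points $t_a\in\Delta$ and continuous weights $w_{a\sigma}\ge0$, where $a\in[R]$ and $\sigma\in\Sigma$. Write $\overline w_{ah}:=\sum_{\sigma\ni h}w_{a\sigma}$. For $h\in\sigma_0$, let $\lambda_h$ be the barycentric coordinate of $\Delta$ that vanishes on $C^\Delta_h$. Keep the objective function of \eqref{lp}, and impose
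\[
\begin{array}{ll}
\sum_\sigma w_{a\sigma}=1\,,\qquad\sum_\sigma w_{a\sigma}\operatorname{code}(\sigma)\in\{0,1\}^q&\forall a\in[R]\\[1ex]
\sum_a\sum_{\sigma\supseteq\pi}w_{a\sigma}+\mathbf 1_{\pi\subseteq\sigma_0}=2n_\pi&\forall\pi\subseteq H\text{ with }|\pi|=d\\[1ex]
\lambda_h(t_a)\le1-\overline w_{ah}&\forall a\in[R]\;\;\forall h\in\sigma_0\\[1ex]
A\x+B\y_i\le\bb(t_a)+M(1-\overline w_{ai})\boldsymbol 1&\forall a\in[R]\;\;\forall i\in[k]\,.
\end{array}
\]
Here each $n_\pi$ is an integer written with $\lceil\log_2(R+1)\rceil$ binary variables.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, second part]
The program has polynomial size and $O(|\mathcal T|R\log k)=O(k^d\log k)$ binary variables. The codes are distinct vertices of a cube, so the first line forces each index $a$ to put all its weight on one set $\sigma$. By the second line, the nonempty sets selected an odd number of times form a certificate. The last two lines then give a feasible solution of the corresponding program \eqref{lp}.

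Conversely, take a feasible solution of \eqref{adapt}. Replace every plan whose region is empty by a copy of a plan whose region is not. This keeps $\x$ and does not increase the objective value. We now have $A\x+B\y_i\le\bb(t)+M\boldsymbol 1$ for all $i$ and all $t\in\Omega$. The certificates given by Lemma~\ref{lem:cert}, padded with empty sets, and the corresponding common points satisfy all the constraints. Hence the program is exact and has the right optimal value.
\end{proof}

\subsubsection{When there is one wait-and-see variable}

We use the following fact: two closed convex sets that cover the edges of a polytope cover the whole polytope. It follows by induction on the dimension of the faces from~\cite[Lemma~3.2]{KMM}. For two sets, that lemma states that if two closed sets cover the boundary of a polytope of dimension at least two, then their convex hulls cover the polytope.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
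The plans are numbers, and we may require $y_1\le\dots\le y_k$. Let $\Omega_i^-$ be the set of $\omega\in\Omega$ for which $(\x,y_i)$ satisfies the rows where the entry of $B$ is nonpositive. Define $\Omega_i^+$ in the same way with the rows where it is nonnegative. The region of $y_i$ is $\Omega_i^-\cap\Omega_i^+$. The sets $\Omega_i^-$ increase with $i$, and the sets $\Omega_i^+$ decrease.

We claim that the regions cover $\Omega$ if and only if
\begin{equation}\label{eq:one}
\Omega_k^-=\Omega_1^+=\Omega\qquad\text{and}\qquad\Omega_i^-\cup\Omega_{i+1}^+=\Omega\quad\text{for all }i<k\,.
\end{equation}
Necessity follows from the monotonicity. For sufficiency, given $\omega\in\Omega$, take the smallest $i$ with $\omega\in\Omega_i^-$; then \eqref{eq:one} gives $\omega\in\Omega_i^+$.

For each map $\pi\colon V(\Omega)\to[k]$, consider the linear program with the objective function of \eqref{adapt} and the following constraints:
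\begin{itemize}
\item $y_1\le\dots\le y_k$;
\item every vertex $v$ lies in the region of $y_{\pi(v)}$;
\item for every edge $vv'$ and every $i$ with $\pi(v)\le i<\pi(v')$, a variable point of this edge lies in $\Omega_i^-\cap\Omega_{i+1}^+$.
\end{itemize}
For a solution of this program, $\Omega_k^-$ and $\Omega_1^+$ contain all vertices, and each union $\Omega_i^-\cup\Omega_{i+1}^+$ contains all edges. By convexity and the fact above, \eqref{eq:one} holds.

Conversely, given a cover, let $\pi(v)$ be the index of a region containing $v$. If $\pi(v)\le i<\pi(v')$ for an edge $vv'$, then the closed sets $\Omega_i^-$ and $\Omega_{i+1}^+$ both meet this edge and together cover it. They therefore have a common point on it, and we obtain a solution of the program associated with $\pi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski, \emph{On polyhedral approximations of the second-order cone}, Math. Oper. Res. 26 (2001), 193--205.

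\bibitem{BC} D.~Bertsimas and C.~Caramanis, \emph{Finite adaptability in multistage linear optimization}, IEEE Trans. Automat. Control 55 (2010), 2751--2766.

\bibitem{Bj} A.~Bj\"orner, \emph{Topological methods}, in Handbook of Combinatorics, Elsevier, 1995, 1819--1872.

\bibitem{BJ} B.~Bukh and R.~A. Jeffs, \emph{Enumeration of interval graphs and $d$-representable complexes}, preprint, 2022.

\bibitem{CGW} J.~Cardinal, X.~Goaoc, and S.~Wajsbrot, \emph{Hitting and covering affine families of convex polyhedra, with applications to robust optimization}, MFCS 2025, LIPIcs 345, article 33.

\bibitem{HKW} G.~A. Hanasusanto, D.~Kuhn, and W.~Wiesemann, \emph{$K$-adaptability in two-stage robust binary programming}, Oper. Res. 63 (2015), 877--891.

\bibitem{IP} R.~Impagliazzo and R.~Paturi, \emph{On the complexity of $k$-SAT}, J. Comput. System Sci. 62 (2001), 367--375.

\bibitem{KMM} S.~Kedad-Sidhoum, A.~Medvedev, and F.~Meunier, \emph{Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability}, arXiv:2305.05399.

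\bibitem{LMS} D.~Lokshtanov, D.~Marx, and S.~Saurabh, \emph{Slightly superexponential parameterized problems}, SIAM J. Comput. 47 (2018), 675--702.

\bibitem{LVZ} M.~Lubin, J.~P. Vielma, and I.~Zadik, \emph{Mixed-integer convex representability}, Math. Oper. Res. 47 (2022), 720--749.

\bibitem{PKGH} M.~Poss, J.~Kurtz, M.~Goerigk, and D.~Henke, \emph{The complexity landscape of robust (integer) linear programming}, arXiv:2608.21574.

\bibitem{SGW} A.~Subramanyam, C.~E. Gounaris, and W.~Wiesemann, \emph{$K$-adaptability in two-stage mixed-integer robust optimization}, Math. Program. Comput. 12 (2020), 193--224.

\bibitem{VN} J.~P. Vielma and G.~L. Nemhauser, \emph{Modeling disjunctive constraints with a logarithmic number of binary variables and constraints}, Math. Program. 128 (2011), 49--72.

\bibitem{Ya} D.~Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks 94 (2017), 103--114.

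\end{thebibliography}

\end{document}
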